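# Short Proofs that Monotonic Determinacy is Undecidable under Simple Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedikt, Kikot, Marti and Ostropolski-Nalewaja showed that very simple existential rules make monotonic determinacy undecidable. We give a short, self-contained proof of this result. It covers conjunctive queries with views that are unions of conjunctive queries, under unary inclusion dependencies. It also covers conjunctive views, either with monadic Datalog queries under linear rules or with conjunctive queries under a mixture of linear and frontier-one rules. As in the original, instances may be infinite. All three reductions rest on one observation about Post's correspondence problem. In each, the query and the rules are fixed and only the views vary.

## 1 Introduction

A user who sees a database only through views may ask whether they suffice to answer a query. A Boolean query $Q$ is *monotonically determined* over views $\mathbf V$ with respect to rules $\Sigma$ if, for all instances $I,I'$ satisfying $\Sigma$,
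$$I\models Q\ \text{ and }\ \mathbf V(I)\subseteq \mathbf V(I')\quad\text{imply}\quad I'\models Q .$$

Without rules, this property is decidable for conjunctive queries (CQs) and their unions (UCQs). It is also decidable for monadic Datalog (MDL) queries over CQ views (Nash, Segoufin, and Vianu 2010; Benedikt et al. 2023). The headline result of Benedikt et al. (2024), henceforth BKMO, is that decidability is lost even under rules for which CQ entailment is decidable. We reprove it in the following form.

**Theorem 1.** *In each case below there are a fixed Boolean query $Q$ and a fixed finite set of rules $\Sigma$, over a base schema of arity at most two, such that the following is undecidable: given views $\mathbf V$, is $Q$ monotonically determined over $\mathbf V$ with respect to $\Sigma$, over all (finite or infinite) instances?*

- *(a) $Q$ is a CQ with two atoms, the views are UCQs, and the rules are unary inclusion dependencies.*
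- *(b) $Q$ is in MDL, the views are CQs, and the rules are linear.*
- *(c) $Q$ is a CQ, the views are CQs, and each rule is linear or frontier-one.*

Parts (b) and (c) give Theorem 16 of BKMO. Part (a) gives their Theorem 18. It also gives their Theorem 17 in the form stated and proved in their appendix, where the query is a Boolean UCQ.

BKMO first characterize monotonic determinacy by a process involving two chases. For CQ views they then simulate a cellular automaton on a grid. For UCQ views they encode a tiling problem. Most of their work there goes into making one CQ detect any of several forbidden patterns, using a clique gadget and a pigeonhole argument. That step can be avoided, because a single forbidden pattern lets the views impose clauses.

**Example 1.** Let $Q=\exists w\,(A(w)\wedge B(w))$ and $V(x,y):=E(x,y)\wedge(Q\vee A(x)\vee B(y))$. If $I\models Q$, the view lists every $E$-edge of $I$. An instance that has these view facts and falsifies $Q$ must satisfy $B(x)\to B(y)$ along each of those edges.

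**Contributions.** Part (a) follows by applying this device to Post's problem. For part (b) the query is plain reachability, and the edges shown by the views can bypass an arbitrary edge when the Post system is solvable. Part (c) follows from (b) in a few lines. We use no chase, grid, machine simulation or clique gadget, and we write down the counterexamples explicitly. The proof of (b) also avoids a step that fails in BKMO's argument for that case (Appendix A). We do not revisit their positive results.

Several ingredients come from BKMO:

- placing the query inside a disjunct of a view;
- relating one element to a whole infinite structure, so that a CQ view produces a product;
- using a rule whose head makes the query true.

Replacing a negated atom by a second predicate is folklore. Clauses over a structure generated by inclusion dependencies also underlie undecidability results for queries with safe negation (Rosati 2007; Gutiérrez-Basulto et al. 2015).

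**Organization.** Section 2 fixes terminology and Section 3 gives the one tool we need. Section 4 proves Theorem 1 and Section 5 concludes. Appendix B treats BKMO's remaining undecidability theorem, on full rules.

## 2 Preliminaries

**Queries and views.** An *instance* is a finite or infinite set of facts. A CQ is an existentially quantified conjunction of atoms, and a UCQ is a disjunction of CQs with the same free variables. MDL is Datalog in which the intensional predicates, apart from a nullary goal, are unary. A *view* is a relation symbol with a defining query. For a finite set of views $\mathbf V$, the instance $\mathbf V(I)$ interprets each symbol by evaluating its definition on $I$.

**Existential rules.** A *rule* is a sentence $\forall\bar x\,(\beta\to\exists\bar y\,\eta)$, where the body $\beta$ and the head $\eta$ are conjunctions of atoms. We omit the universal quantifiers. A rule is *linear* if its body is one atom, *frontier-one* if body and head share exactly one variable, and *full* if $\bar y$ is empty. A *unary inclusion dependency* (UID) is a frontier-one rule whose body and head are single atoms without repeated variables.

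**Pairs.** We write $p=(x,y)$, $p'=(x',y')$ and $q$ for pairs of variables or of elements. A pair $(x,x)$ is *diagonal*.

## 3 A tool for the reductions

**Post systems.** A *Post system* is a list $(u_1,v_1),\dots,(u_k,v_k)$ of pairs of nonempty words over $\{0,1\}$. Call a pair of words $(x,y)$ *live* if
$$x\,u_{j_1}\cdots u_{j_n}=y\,v_{j_1}\cdots v_{j_n}$$
for some $n\ge0$ and some indices $j_1,\dots,j_n$. Otherwise call it *dead*. Diagonal pairs are live, and $(0,1)$ is dead.

The system is *solvable* if $(u_1,v_1)$ is live. Post (1946) proved it undecidable whether at least one of the pairs $(u_j,v_j)$ is live. Since each pair can be tried in first position, solvability is undecidable too. This is the only outside result used for Theorem 1.

**Post systems as CQs.** Let $S_0,S_1$ be binary relations. For a nonempty word $w=c_1\cdots c_m$, let $w(x,x')$ be the CQ stating that a path labelled $S_{c_1},\dots,S_{c_m}$ leads from $x$ to $x'$. Define the CQs
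$$\mathsf{Step}_j(p,p'):=u_j(x,x')\wedge v_j(y,y'),\qquad \mathsf{First}(p):=\exists o\ \mathsf{Step}_1((o,o),p).$$

Let $\mathcal T$ be the binary tree $\{S_c(x,xc)\mid x\in\{0,1\}^*,\ c\in\{0,1\}\}$. A set $T$ of elements of an instance is *branching* if it is nonempty and each of its members has an $S_0$-successor and an $S_1$-successor in $T$.

**Lemma 1.**

1. *If the system is solvable, every branching set $T$ carries a run. This is a sequence $p_0,\dots,p_n\in T^2$ such that $\mathsf{First}(p_0)$ holds, $\mathsf{Step}_{j_i}(p_{i-1},p_i)$ holds for $1\le i\le n$ and suitable $j_i$, and $p_n$ is diagonal.*
2. *If the system is unsolvable, then in $\mathcal T$ every pair satisfying $\mathsf{First}$ is dead, and each $\mathsf{Step}_j$ leads from dead pairs only to dead pairs.*

*Proof.* (1) By induction on words, choose $f:\{0,1\}^*\to T$ such that $S_c(f(x),f(xc))$ always holds. Let $j_1,\dots,j_n$ witness that $(u_1,v_1)$ is live, and put
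$$p_i=\big(f(u_1u_{j_1}\cdots u_{j_i}),\ f(v_1v_{j_1}\cdots v_{j_i})\big).$$

(2) If $(ou_1,ov_1)$ is live, then so is $(u_1,v_1)$, by cancelling $o$. If $(xu_j,yv_j)$ is live, then so is $(x,y)$. ∎

## 4 Applying the tool for undecidability

In each case we compute views from a Post system and show that monotonic determinacy holds if and only if the system is solvable.

### UCQ views and UIDs: proof of Theorem 1(a)

Add a unary relation $\mathsf{Node}$ and binary relations $\mathsf{Live},\mathsf{Dead}$. The query is
$$Q:=\exists q\ \big(\mathsf{Live}(q)\wedge\mathsf{Dead}(q)\big).$$
The UIDs are, for $c\in\{0,1\}$,
$$\mathsf{Live}(x,y)\to\mathsf{Node}(x),\qquad \mathsf{Node}(x)\to\exists y\,S_c(x,y),\qquad S_c(x,y)\to\mathsf{Node}(y).$$
The views are the following, which become UCQs after distributing the conjunction:
$$\begin{aligned}
V_{\rm first}(p)&:=\mathsf{First}(p)\wedge\big(Q\vee\mathsf{Dead}(p)\big),\\
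V_j(p,p')&:=\mathsf{Step}_j(p,p')\wedge\big(Q\vee\mathsf{Live}(p)\vee\mathsf{Dead}(p')\big)\qquad(1\le j\le k),\\
V_{\rm last}(x)&:=\mathsf{Node}(x)\wedge\big(Q\vee\mathsf{Live}(x,x)\big).
\end{aligned}$$

**Solvable systems.** Let $I$ satisfy the rules and $Q$. Then $\mathsf{Node}$ is branching in $I$, so it carries a run $p_0,\dots,p_n=(d,d)$. Since $Q$ holds, $\mathbf V(I)$ contains $V_{\rm first}(p_0)$, all $V_{j_i}(p_{i-1},p_i)$, and $V_{\rm last}(d)$.

Suppose that $\mathbf V(I)\subseteq\mathbf V(I')$ and $I'\not\models Q$. In $I'$, the first of these facts gives $\mathsf{Dead}(p_0)$. If $\mathsf{Dead}(p_{i-1})$ holds, then $\mathsf{Live}(p_{i-1})$ fails, so $V_{j_i}(p_{i-1},p_i)$ gives $\mathsf{Dead}(p_i)$. Hence $\mathsf{Dead}(p_n)$ holds. But $V_{\rm last}(d)$ gives $\mathsf{Live}(p_n)$, so $I'\models Q$, a contradiction.

**Unsolvable systems.** Let $I$ and $I'$ both consist of $\mathcal T$, the facts $\mathsf{Node}(x)$ for all words $x$, and the following facts. In $I$, both $\mathsf{Live}$ and $\mathsf{Dead}$ hold of all pairs of words. In $I'$, they hold of the live pairs and of the dead pairs, respectively.

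Both instances satisfy the rules, and only $I$ satisfies $Q$. In each view, the first conjunct implies the second: in $I$ because $Q$ holds, and in $I'$ by Lemma 1(2) and because diagonal pairs are live. The first conjuncts evaluate identically in the two instances, so $\mathbf V(I)=\mathbf V(I')$. ∎

### CQ views and linear rules: proof of Theorem 1(b)

Besides $S_0,S_1$, we use binary relations $\mathsf{Start},\mathsf{End},\mathsf{Own},\mathsf{In}_1,\mathsf{In}_2,\mathsf{Out}_1,\mathsf{Out}_2$. Abbreviate
$$\mathsf{In}(p,z):=\mathsf{In}_1(x,z)\wedge\mathsf{In}_2(y,z),\qquad \mathsf{Out}(z,p):=\mathsf{Out}_1(z,x)\wedge\mathsf{Out}_2(z,y).$$
Every instance then defines a directed graph on pairs, in which each edge has a *witness* $z$:
$$\mathsf{Edge}(p,p'):=\exists z\,\big(\mathsf{In}(p,z)\wedge\mathsf{Out}(z,p')\big).$$

The MDL query $Q$ asks for a nonempty path from a $\mathsf{Start}$ pair to an $\mathsf{End}$ pair:
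$$\begin{aligned}
\mathsf{Reach}(z)&\leftarrow \mathsf{Start}(p),\ \mathsf{In}(p,z)\\
\mathsf{Reach}(z')&\leftarrow \mathsf{Reach}(z),\ \mathsf{Out}(z,p),\ \mathsf{In}(p,z')\\
\mathsf{Goal}&\leftarrow \mathsf{Reach}(z),\ \mathsf{Out}(z,p),\ \mathsf{End}(p).
\end{aligned}$$

The set $\Sigma$ consists of two linear rules, which make every witness own a branching set:
$$\begin{aligned}
\mathsf{In}_1(x,z)&\to\exists w\ \mathsf{Own}(z,w),\\
\mathsf{Own}(z,x)&\to\exists x_0x_1\ \ \mathsf{In}((x,x),z)\wedge\mathsf{Out}(z,(x,x))\wedge\bigwedge_{c=0,1}\big(S_c(x,x_c)\wedge\mathsf{Own}(z,x_c)\big).
\end{aligned}$$

Call $(p,p')$ a *move* if $\mathsf{First}(p')$ holds, or some $\mathsf{Step}_j(p,p')$ holds, or $p$ is diagonal. Two views copy $\mathsf{Start}$ and $\mathsf{End}$. The others list the edges that are moves:
$$\begin{aligned}
V_{\rm first}(p,p')&:=\mathsf{Edge}(p,p')\wedge\mathsf{First}(p'),\\
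V_j(p,p')&:=\mathsf{Edge}(p,p')\wedge\mathsf{Step}_j(p,p')\qquad(1\le j\le k),\\
V_{\rm last}(x,p')&:=\mathsf{Edge}((x,x),p').
\end{aligned}$$

**Solvable systems.** Let $I\models\Sigma$ and $\mathbf V(I)\subseteq\mathbf V(I')$. Take an edge $p\to p'$ of $I$, with witness $z$. By the rules, $T=\{x\mid\mathsf{Own}(z,x)\}$ is branching, and $\mathsf{In}(q,z)$ and $\mathsf{Out}(z,q)$ hold for all $q\in T^2$. Take a run $p_0,\dots,p_n$ in $T$. Then $z$ witnesses every edge of the path
$$p\to p_0\to\cdots\to p_n\to p'.$$
Each of these edges is a move, so it is listed by a view and is also an edge of $I'$.

Thus every edge of $I$ becomes a nonempty path in $I'$. Since $\mathsf{Start}$ and $\mathsf{End}$ are copied, $I\models Q$ implies $I'\models Q$.

**Unsolvable systems.** By Lemma 1(2), and because diagonal pairs are live,

> $(*)$ every move of $\mathcal T$ with a dead source has a dead target.

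For a copy $C$ of $\mathcal T$ and a new element $z$, let $C[z]$ extend $C$ by the facts $\mathsf{Own}(z,x)$, $\mathsf{In}_i(x,z)$ and $\mathsf{Out}_i(z,x)$, for all elements $x$ of $C$ and $i=1,2$. Let $B=\mathcal T\cup\{\mathsf{Start}(0,1),\mathsf{End}(\varepsilon,\varepsilon)\}$, where $\varepsilon$ is the empty word.

- Let $I=B\cup\mathcal T[h]$ for a new element $h$.
- Let $I'$ extend $B$ as follows. For each move $e=(p,p')$ of $\mathcal T$, take a new element $z_e$ and a new disjoint copy $C_e$ of $\mathcal T$. Add $\mathsf{In}(p,z_e)$, $\mathsf{Out}(z_e,p')$ and $C_e[z_e]$.

Both instances satisfy $\Sigma$. We have $I\models Q$, because $h$ witnesses the edge $(0,1)\to(\varepsilon,\varepsilon)$. The edges listed by the views in $I$ are moves of $\mathcal T$, and $I'$ contains $B$ and an edge for each such move. Hence $\mathbf V(I)\subseteq\mathbf V(I')$.

It remains to show $I'\not\models Q$. Let $Z=\{z_e\mid\text{the source of }e\text{ is dead}\}$. We check that, with $\mathsf{Reach}$ interpreted as $Z$, the first two clauses of $Q$ hold and the body of the third has no match. Note that for a pair $q$ of elements of $\mathcal T$, $\mathsf{In}(q,z_e)$ says that $q$ is the source of $e$, and $\mathsf{Out}(z_e,q)$ says that $q$ is its target.

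1. The first clause holds because $(0,1)$ is dead.
2. Suppose $z_e\in Z$, $\mathsf{Out}(z_e,q)$ and $\mathsf{In}(q,z_f)$, with $f\ne e$. An element of a copy is attached only to the owner of that copy, so both components of $q$ lie in $\mathcal T$. Thus $q$ is the target of $e$ and the source of $f$. By $(*)$ it is dead, so $z_f\in Z$.
3. The body of the third clause has no match, by $(*)$ and because $(\varepsilon,\varepsilon)$ is live.

The least fixpoint of $\mathsf{Reach}$ is therefore contained in $Z$, and $\mathsf{Goal}$ is not derived. ∎

### CQ queries and CQ views: proof of Theorem 1(c)

Keep $Q$, $\Sigma$ and the views from (b), and add a unary base relation $M$. Let $\Sigma^+$ extend $\Sigma$ by three frontier-one rules:
$$\begin{aligned}
\mathsf{Start}(p)\wedge\mathsf{In}(p,z)&\to M(z),\\
M(z)\wedge\mathsf{Out}(z,p)\wedge\mathsf{In}(p,z')&\to M(z'),\\
M(z)\wedge\mathsf{Out}(z,p)\wedge\mathsf{End}(p)&\to\exists q\ \big(\mathsf{Start}(q)\wedge\mathsf{In}(q,z)\big).
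\end{aligned}$$
The query is the CQ
$$Q^+:=\exists p\,p'\ \big(\mathsf{Start}(p)\wedge\mathsf{Edge}(p,p')\wedge\mathsf{End}(p')\big).$$

Clearly $Q^+$ implies $Q$. Conversely, in a model of $\Sigma^+$ the first two new rules give $\mathsf{Reach}\subseteq M$, and then the third shows that $Q$ implies $Q^+$. So the two queries agree on models of $\Sigma^+$.

For a solvable system, monotonic determinacy therefore carries over from (b). For an unsolvable one, expand $I$ by $M=\{h\}$ and $I'$ by $M=Z$. The new rules hold in $I$, since $h$ is its only witness and $\mathsf{In}((0,1),h)$ holds. They hold in $I'$ by items 1–3 above. The views do not mention $M$, so the two instances remain a counterexample. ∎

## 5 Conclusions

The three cases of Theorem 1 have a common explanation. The rules supply a binary tree, and the views record the steps of a Post system on pairs of its nodes. When the system is unsolvable, the dead pairs give a counterexample. When it is solvable, a single run forces the query. Our counterexamples are infinite, and Theorem 1 makes no claim about the variant of the problem over finite instances.

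## A The earlier argument for the MDL case

Nothing above depends on this appendix. It explains why we derive (c) from (b), whereas BKMO go in the opposite direction.

In their Appendix D.1, the frontier-one rules are turned into an MDL program. The argument then uses the assertion that the CQ approximations of this program survive applying the views and inverting them. As written, this assertion fails:

- After inversion, each grid point has exactly one $x$-projection.
- The initial label is given only to points whose $x$-projection satisfies $\mathsf{Xzero}$.
- Every transition rule needs a labelled point whose $x$-projection has an $\mathsf{XSucc}$-successor.
- In an approximation these two tests use different existential variables, so no element passes both.

Hence no transition fires after inversion, whatever the automaton does. Their statement is nevertheless true, by Theorem 1(b). Our proof handles every instance that satisfies the query by giving each edge witness its own branching set.

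## B Undecidability for full rules

The following gives Theorem 19 of BKMO. We use Shmueli's (1993) translation of grammars into Datalog. A *rewriting* of $Q$ is a query $R$ over the views such that $R(\mathbf V(I))=Q(I)$ for all $I\models\Sigma$. A CQ or Datalog rewriting is monotone, so its existence implies monotonic determinacy.

**Theorem 2.** *For a fixed Boolean MDL query and two fixed unary atomic views, monotonic determinacy, CQ rewritability and Datalog rewritability with respect to a given finite set of full rules are undecidable. This holds both over all instances and over finite instances.*

*Proof.* It is undecidable whether a context-free grammar in Chomsky normal form generates all nonempty words over $\{0,1\}$ (Bar-Hillel, Perles, and Shamir 1961).

The views copy two unary relations $\mathsf{Src}$ and $\mathsf{Tgt}$. The query $Q$ asks for a possibly empty path of $S_0$- and $S_1$-edges from $\mathsf{Src}$ to $\mathsf{Tgt}$. Given a grammar with start symbol $A_0$, treat its nonterminals as binary relations and take the rules
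$$\begin{aligned}
S_c(x,y)&\to A(x,y)&&\text{for each production }A\to c,\\
B(x,y)\wedge C(y,z)&\to A(x,z)&&\text{for each production }A\to BC,\\
\mathsf{Src}(x)\wedge A_0(x,y)\wedge\mathsf{Tgt}(y)&\to\mathsf{Src}(y).
\end{aligned}$$

If all nonempty words are generated, then in any model of the rules a nonempty path from $x$ to $y$ implies $A_0(x,y)$. So $Q$ is equivalent to $\exists y\,(\mathsf{Src}(y)\wedge\mathsf{Tgt}(y))$, which is a CQ rewriting.

Otherwise, suppose $c_1\cdots c_n$ is not generated, where $n\ge1$. Let $I'=\{\mathsf{Src}(0),\mathsf{Tgt}(n)\}$. Let $I$ extend $I'$ by the facts $S_{c_i}(i-1,i)$ for $1\le i\le n$, and by $A(i,j)$ whenever $i<j$ and $A$ derives $c_{i+1}\cdots c_j$. Both instances are finite. Both satisfy the rules, since $A_0(0,n)$ is absent. They have the same view image, and only $I$ satisfies $Q$. So all the listed properties fail. ∎
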